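\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\eps{\epsilon}
\def\T{{\mathcal T}}
\def\cL{{\mathcal L}}
\def\cC{{\mathcal C}}
\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}

\title{The onset of square-wave bursting with and without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems with two fast variables and one slow variable at the transition from tonic spiking to square-wave bursting. The fast subsystem has a nondegenerate homoclinic loop to a dissipative saddle. The control parameter and the intensities of white noise in the fast and slow equations are scaled with the singular parameter $\eps$. We prove that, as $\eps\to0$, the Poincar\'e map of the nonlinear system reduces to the model-independent recursion
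$u\mapsto u-\log(u+s_1\xi)-b+s_2\eta$, where $\xi$ and $\eta$ are standard normal.
With noise, the conditional probability that a long burst ends at the next spike converges to the killing rate $p(b,s_1,s_2)$ of this recursion. Here a burst ends when the trajectory fails to return to a fixed cross-section within about twice the typical interspike interval. We compute the sharp asymptotics of $p$ in the critical window near $b=1$, where it is proportional to the square root of the noise intensity.
Without noise, and in the limit $\eps\to0$, tonic spiking doubles its period at $b=\log2$ and gives way to bursting at $b=1$. Between these values the Poincar\'e map has an SRB measure for a set of parameters of positive measure.
\end{abstract}

\section{Introduction}

In many conductance-based models of neurons and endocrine cells, a slow variable carries the fast subsystem along a family of stable limit cycles that ends in a homoclinic loop \cite{Ri}. If the slow drift stops before the loop is reached, the cell fires tonically. Otherwise firing is interrupted and the cell produces square-wave bursts. Near the border between these regimes the deterministic dynamics is complicated, and very weak noise can turn spiking into irregular bursting. The basic observable is then the number $N$ of spikes in one burst.

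Hitczenko and Medvedev \cite{HM09} identified two mechanisms of noise-induced bursting, driven by fluctuations in the fast subsystem (type I) and in the slow one (type II). They argued that in both cases $N$ is asymptotically geometric, that is, $\P(N=n\mid N\ge n)$ approaches a constant $p$. Their analysis replaces the Poincar\'e map by its linearization. They point out that this step is not justified, and motivate it by the fact that the spiking cycle often lies close to the boundary of its basin. For the nonlinear map, their later paper \cite{HM13} gives an upper bound on the conditional probability of leaving a small neighborhood of the cycle. This leaves open the value of $p$ in the nonlinear burster.

The cycle lies close to the boundary of its basin when the system is near the transition to bursting, and this transition has its own history. Chay and Rinzel \cite{CR} found chaotic spiking there numerically, and Terman \cite{Te} proved that it involves shifts on increasingly many symbols; see also \cite{BBCM,De}, and \cite{Ca} for the passage through the homoclinic bifurcation. Medvedev \cite{M05} showed that the return map for the slow variable is unimodal with a boundary layer. In \cite{M06} he derived a geometric law for $N$ just past the transition, assuming that the critical map has a mixing absolutely continuous invariant measure.

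In this paper we treat the two problems together. We resolve the boundary layer and show that in it all models satisfying the assumptions of Section 2 have the same limit,
\begin{equation}\label{chain}
z_n=u_n+s_1\xi_n,\qquad u_{n+1}=u_n-\log z_n-b+s_2\eta_n .
\end{equation}
Here $\xi_n,\eta_n$ are independent standard normal random variables (RVs), and the chain is killed at the first $n$ with $z_n\le0$. The variable $u$ is the rescaled slow variable, $b$ is the rescaled control parameter, and $s_1,s_2$ measure the noise of type I and type II. For $s_1=s_2=0$ we obtain the map
\[
F_b(u)=u-\log u-b,
\]
which in the variable $w=e^{-u}$ is the Gompertz map $w\mapsto-e^bw\log w$.

We prove three results. First, for every $b$ and every $(s_1,s_2)\ne0$, the ratio $\P(N=n\mid N\ge n)$ for the nonlinear stochastic differential equation converges to the killing rate of (\ref{chain}), when first $n\to\infty$ and then $\eps\to0$. This holds whether the underlying deterministic regime is periodic, chaotic or bursting. Second, near $b=1$ the killing rate obeys an explicit scaling law, in which the two types of noise enter only through $2s_1^2+s_2^2$. Third, without noise we locate the loss of stability of tonic spiking and the onset of bursting, and prove the existence of strange attractors between them.

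These results concern the limit $\eps\to0$ with $b,s_1,s_2$ fixed. We do not treat a cycle that stays at a distance of order one from the loop.

Several of our tools come from earlier work. The Gaussian description of a noisy passage near a saddle is developed in \cite{SH,Ba}, and a stochastic Melnikov integral was applied to bursting in \cite{PS}. Berglund and Landon \cite{BL} related asymptotically geometric oscillation counts to a principal eigenvalue. Our control of conditioned laws follows the Lyapunov argument of \cite{CV}. The form of the scaling law at a noise-induced crisis is known in the physics literature \cite{SOG,Re}; we prove it for (\ref{chain}) using an inequality of the Lasota--Yorke type \cite{LY}. The SRB measures are obtained from the theorem of Wang and Young \cite{WY08}.

The paper is organized as follows. Section 2 describes the model and states the results. Section 3 analyzes the recursion (\ref{chain}). In Section 4 we derive the Poincar\'e map, with estimates valid on the whole cross-section, and solve the exit problem. Section 5 deals with the unperturbed system.

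\section{The model}

\subsection{The deterministic model}

Consider
\begin{equation}\label{ode}
\dot x=f(x,y),\qquad \dot y=\eps g(x,y,\alpha),\qquad x\in\R^2,\ y\in\R,
\end{equation}
where $\alpha$ is a control parameter. All coefficients in this paper are smooth and bounded together with their derivatives. We make the following assumptions.

\begin{description}
\item[(HO)] At $y=0$ the fast subsystem $\dot x=f(x,y)$ has a saddle $x=0$ with eigenvalues $\lambda$ and $-\mu$, $0<\lambda<\mu$, and an orbit $\gamma(t)$ homoclinic to it.
\item[(SP)] The equation $\dot\psi=-f_x(\gamma,0)^T\psi$ has a bounded solution with $\int_\R\psi\cdot f_y(\gamma,0)\,dt=-1$. Thus the loop splits with nonzero speed. The sign of $y$ is chosen so that the stable cycles born from the loop exist for $y<0$.
\item[(SL)] $g(0,0,\alpha)=-\alpha$, and $A:=\int_\R g(\gamma(t),0,0)\,dt>0$.
\end{description}

The first part of (SL) only chooses the parameter, provided that the slow nullcline crosses the saddle with nonzero speed. On a cycle of large period $T$ the slow variable changes by about $\eps(A-\alpha T)$. So the averaged drift reaches the loop if $\alpha<0$, and stops short of it if $\alpha>0$. These are the bursting and the spiking cases of \cite{HM09}.

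Near the saddle we use Fenichel coordinates $(a,r,Y)$ \cite{Fe,Jo}, in which (\ref{ode}) reads
\begin{equation}\label{fen}
\dot a=\Lambda a,\qquad \dot r=-\Gamma r,\qquad \dot Y=\eps\,(h(Y)+Har),\qquad Y=y+\eps\Phi .
\end{equation}
The coordinates and the functions $\Lambda,\Gamma,h,H,\Phi$ also depend on $(\eps,\alpha)$ and have any prescribed finite smoothness. At $\eps=0$ the coordinates do not depend on $\alpha$. Hence
\begin{equation}\label{fen2}
|\Lambda-\lambda|+|\Gamma-\mu|=O(|a|+|r|+|Y|+\eps),\qquad h=-\alpha+O(|Y|+\eps).
\end{equation}
Fix $\nu\in(1,\mu/\lambda)$ and a small $d>0$ such that $\Lambda\ge2\lambda/3$ and $\Gamma\ge\nu\Lambda$ in the box
$B=\{|a|\le d,\ |r|\le2d,\ |Y|\le d\}$.
We may assume that at $\eps=0$ the loop leaves $B$ at $\gamma(0)=(d,0,0)$ and comes back through $\gamma(t_\gamma)=(0,d,0)$. For a sufficiently small fixed $\delta\ll d$, let
\[
\Sigma=\{a=d,\ |r|\le\delta,\ |Y|\le\delta\},\qquad \Sigma'=\{r=d\}\cap B .
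\]
The flow takes $(r,Y)\in\Sigma$ to the point of $\Sigma'$ with coordinates
\begin{equation}\label{glob}
a=a_1(r,Y,\eps,\alpha)\quad\mbox{and}\quad Y+\eps\hat A(r,Y,\eps,\alpha).
\end{equation}
At the origin $m_0:=-\partial_Ya_1>0$ by (SP), and $m_1:=\partial_ra_1\neq0$ because the fast flow is invertible. Let $Y_*=O(\eps)$ solve $a_1(0,Y_*,\eps,\alpha)=0$. For $\alpha>0$ put
\begin{equation}\label{scale}
\kappa=\frac{\eps\alpha}{\lambda},\qquad L=\log\frac1\kappa,\qquad b=\frac{\lambda A}{\alpha}-L+b_0,
\end{equation}
where the constant $b_0$ is given in (\ref{b0}). Points of $\Sigma$ are written as $X=(u,v)$, with
\[
u=\frac{Y_*-Y}{\kappa},\qquad v=\frac{m_1r}{m_0\kappa},\qquad z=u+v,\qquad \|X\|=\max\{|u|,4|v|\}.
\]
We keep $b$ fixed and let $\alpha$ be the small solution of (\ref{scale}). Then
\begin{equation}\label{alpha}
\frac{\lambda A}{\alpha}=\log\frac1\eps+\log\log\frac1\eps+b-b_0-\log A+o(1),\qquad \alpha\asymp L^{-1},\qquad \eps\asymp\kappa L .
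\end{equation}
Initial conditions will be taken from
\[
\cC=\{X\in\Sigma:\ \max\{R_0,2|v|\}\le u\le\delta/(2\kappa)\},
\]
where $R_0$ is a sufficiently large constant, independent of $\eps$. The cycles of the fast subsystem meet $\Sigma$ at $r=O(|y|^\nu+\eps)$. Therefore $\cC$ contains a neighborhood of the trace of the cylinder of cycles with $C\eps\le-y\le\delta/3$, along which bursts approach the loop.

\subsection{The randomly perturbed models}

We consider the It\^o equations
\begin{equation}\label{sde}
dx=f\,dt+\sigma_1q_1(x,y)\,dw^1,\qquad dy=\eps\left(g\,dt+\sigma_2q_2(x,y)\,dw^2\right),
\end{equation}
where $w^1,w^2$ are independent scalar Wiener processes. The type I and type II models of \cite{HM09} are the cases $\sigma_2=0$ and $\sigma_1=0$. Ellipticity is not required. We assume only

\begin{description}
\item[(NO)] $D^2:=\int_\R(\psi\cdot q_1(\gamma,0))^2dt>0$ and $q_2(0,0)\ne0$.
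\end{description}

Let $D_+^2$ and $D_-^2$ be the parts of this integral over $t>0$ and $t<0$. Decreasing $d$, we may assume that $D_+$, $q_2(\gamma(0),0)$ and $\int_0^\infty\psi\cdot f_y\,dt$ are nonzero. The noise intensities are tied to $\eps$ by fixing
\begin{equation}\label{noise}
s_1=\frac{D\sigma_1}{\kappa}\ge0,\qquad s_2=\frac{\eps\sigma_2|q_2(0,0)|}{\kappa}\sqrt{\frac L\lambda}\ge0 .
\end{equation}
Thus $\sigma_1$ is of order $\eps/\log(1/\eps)$, whereas $\sigma_2$ is of order $(\log(1/\eps))^{-3/2}$.

\begin{df}\label{spikes}
A \emph{turn} starts at a point of $\Sigma$. It is \emph{successful} if the trajectory reaches $\Sigma'$ within time $t_\gamma+1$, then leaves $B$ within time $2L/\lambda$, and does so through $\Sigma$. In that case the next turn starts at the exit point. The \emph{number of spikes} $N\in\{1,2,\dots,\infty\}$ is the index of the first unsuccessful turn. On $\{N\ge n\}$, $X_n\in\Sigma$ denotes the starting point of the $n$th turn.
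\end{df}

Near the loop a typical turn lasts $(1+o(1))L/\lambda$, so the time limit is the customary threshold on the interspike interval. The regular end of a burst is an exit from $B$ through the face $a=-d$. This follows the other branch of the unstable manifold, which in a square-wave burster leads to the rest state.

\subsection{The main results}

For $(s_1,s_2)\ne0$, the law of $u_n$ in (\ref{chain}), conditioned on survival, converges to a quasi-stationary law $\pi$ (Lemma \ref{qsd}). We write $p(b,s_1,s_2)\in(0,1)$ for the probability that the chain started from $\pi$ is killed at once.

\begin{thm}\label{thmA}
Assume (HO), (SP), (SL), (NO). Fix $b\in\R$ and $(s_1,s_2)\ne0$, and define $\alpha,\sigma_1,\sigma_2$ by (\ref{scale}) and (\ref{noise}). Then the number of spikes of (\ref{sde}) satisfies
\begin{equation}\label{main}
\lim_{\eps\to0}\ \sup_{X_1\in\cC}\ \limsup_{n\to\infty}\ \big|\P(N=n\mid N\ge n)-p(b,s_1,s_2)\big|=0 .
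\end{equation}
If $X_1\in\cC$ and $\|X_1\|$ stays bounded, then $\P(N=n\mid N\ge n)\to p(b,s_1,s_2)$ as $\eps\to0$ and $n\to\infty$ in any manner. Both statements remain true if the event $\{N=n\}$ is restricted to exits through $a=-d$.
\end{thm}

\begin{thm}\label{thmB}
The map $F_1$ has a unique invariant probability density $\rho$ that is continuous on $(0,\infty)$, and $\rho>0$. Let $s^2=2s_1^2+s_2^2$ and let $\zeta$ be a standard normal RV. As $s\to0$,
\begin{equation}\label{crisis}
p(1+ts,s_1,s_2)=2\rho(1)\sqrt{2s}\,\Big(\E\,(t+\zeta)_+^{1/2}+o(1)\Big),
\end{equation}
uniformly for bounded $t$ and in the ratio $s_1:s_2$.
\end{thm}

\begin{thm}\label{thmC}
Assume (HO), (SP), (SL), and let $P_{\eps,b}:X_n\mapsto X_{n+1}$ be the Poincar\'e map of (\ref{ode}). As $\eps\to0$,
\begin{equation}\label{C3}
P_{\eps,b}(u,v)\longrightarrow(u-\log(u+v)-b,\ 0)
\end{equation}
in $C^3$ with respect to $(u,v,b)$, on compact subsets of $\{u+v>0\}$. Moreover:
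\begin{enumerate}
\item[(a)] For fixed $b<1$ and small $\eps$, $N=\infty$ for all $X_1\in\cC$. For fixed $b<\log2$ and small $\eps$, all these trajectories converge to one stable limit cycle. This cycle undergoes a supercritical period doubling at $b=\log2+o(1)$.
\item[(b)] For every small $\eps$, the map $P_{\eps,b}$ has an SRB measure, with a positive Lyapunov exponent, for a set of $b\in(0.94,0.95)$ of positive Lebesgue measure.
\item[(c)] For fixed $b>1$ and almost every $u>0$, the trajectory of $X_1=(u,0)$ leaves through $a=-d$ for all sufficiently small $\eps$, after a number of spikes that does not depend on $\eps$.
\end{enumerate}
\end{thm}

By (\ref{alpha}), the values $b=\log 2$ and $b=1$ correspond to values of $\alpha$ of order $1/\log(1/\eps)$, whose reciprocals differ by $(1-\log2)/(\lambda A)+o(1)$. Note that (\ref{main}) does not assert that the limit in $n$ exists for fixed $\eps$, and that Theorem \ref{thmB} applies to (\ref{sde}) after $\eps$ has been sent to zero.

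Below, $C$ and $c$ denote positive constants whose values may change from line to line.

\section{The randomly perturbed logarithmic map}

\subsection{Asymptotically geometric exit times}

Let $0<\theta<1/10$. If $Z=z+\hat s\xi$ with $\xi$ standard normal, then $\E|Z|^{\pm4\theta}\le C(|z|+\hat s)^{\pm4\theta}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{V}
\E\big[e^{2\theta|u-\log Z|};Z>0\big]^{1/2}\le CV(u,z,\hat s),
\end{equation}
where
\[
V(u,z,\hat s)=\Big(e^{\theta u}(|z|+\hat s)^{-\theta}+e^{-\theta u}(|z|+\hat s)^{\theta}\Big)\,\P(z+\hat s\xi>0)^{1/4}.
\]
Let $K_0$ be the sub-Markov kernel of $u_n\mapsto u_{n+1}$ in (\ref{chain}), and let $W_0(u)=e^{\theta|u|}(1+(|u|+s_1)^{-2\theta})$.

\begin{lem}\label{qsd}
Let $(s_1,s_2)\neq0$. There are $p\in(0,1)$ and a probability measure $\pi$ with a positive density on $\R$ such that $\pi K_0=(1-p)\pi$. For every $C$, the laws $\pi_0K_0^n/\pi_0K_0^n(\R)$ converge to $\pi$ in total variation, uniformly over initial laws with $\pi_0(W_0)\le C$ and $\pi_0([\frac32,\frac52])\ge1/C$.
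\end{lem}

\begin{proof}
Let $S=\R$ if $s_1>0$ and $S=(0,\infty)$ if $s_1=0$. States outside $S$ are killed at once. For $u\in S$ the measure $K_0(u,\cdot)$ has a positive density on $\R$. By dominated convergence, this density depends continuously on $u$ in $L^1(W_0\,du)$.

The expectation of $(|u_{n+1}|+s_1)^{-4\theta}$ given $u_n$ is bounded, since $s_1>0$ or $s_2>0$. Hence (\ref{V}) gives $K_0W_0(u)\le CV(u,u,s_1)$, and $K_0W_0/W_0\to0$ at both ends of $S$. Thus the action of $K_0$ on $L^1(S,W_0\,du)$ is a norm limit of operators of finite rank.

We now use Jentzsch's theorem \cite[Ch.~V, Theorems 5.2 and 6.6]{Sch}. For a compact integral operator with a positive kernel, the spectral radius is a positive, algebraically simple eigenvalue with positive left and right eigenfunctions, and the rest of the spectrum lies in a smaller disc. Call this eigenvalue $1-p$. The right eigenfunction is continuous, hence bounded below on $[\frac32,\frac52]$. This gives the uniform convergence on $S$, and one more application of $K_0$ gives it on $\R$. Finally, $p>0$ because $\pi$ charges $(-\infty,0)$.
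\end{proof}

\subsection{The critical map}

Write $F=F_1$. Each of the intervals $(0,1)$ and $(1,\infty)$ is mapped by $F$ diffeomorphically onto $(0,\infty)$. Our analysis rests on the identity $(z-1)^2/z=F(z)+F(1/z)$, which gives
\[
\Theta(z)^2:=\frac{zF'(z)^2}{F(z)}=1+\frac{F(1/z)}{F(z)}>1 .
\]
The function $\Theta$ extends continuously to $z=1$ with value $\sqrt2$, and $\Theta^2\sim1/(z\log(1/z))$ as $z\to0$. For $0<\beta<1/4$ put
\[
\omega(z)=z^{1/2+\beta}e^{\beta z},\qquad
G(z)=\frac{\omega(F(z))}{\omega(z)|F'(z)|}=\frac1{\Theta(z)}\left(\frac{F(z)}{ez^2}\right)^\beta .
\]
On $[\frac12,\infty)$ we have $F\le ez^2$. There $G$ is continuous, less than $1$, and tends to $0$ at infinity. On $(0,\frac12]$ we have $\Theta\ge z^{-c}$ and $F/(ez^2)\le z^{-3}$. We can therefore fix $\beta$ so small that $\sup G<1$. In other words, $F$ uniformly expands the metric $dz/\omega$, in which $(0,\infty)$ has finite length.

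Since $G\le C|F'|^{2\beta}$ near $z=1$, we can next fix $\ell>1$ so close to $1$ that
\begin{equation}\label{ell}
3(\ell-1)<2\beta\quad\mbox{and}\quad 2^{\ell-1}\sup G_\ell<1,\qquad\mbox{where } G_\ell=G|F'|^{2-2\ell}.
\end{equation}
For an integrable, locally absolutely continuous function $\varphi$ let
\[
[\varphi]=\Big(\int_0^\infty|\varphi'|^\ell\omega\,dz\Big)^{1/\ell},\qquad
\T\varphi(w)=\sum_{F(z)=w}\frac{\varphi(z)}{|F'(z)|}\quad(w>0),
\]
and set $\T\varphi(w)=0$ for $w\le0$. H\"older's inequality on $(z,\infty)$ yields
\begin{equation}\label{sup}
|\varphi(z)|\le C[\varphi]\,\omega(z)^{-1/\ell},\qquad z>0.
\end{equation}
The right-hand side is integrable, and $[\varphi]$ controls a local H\"older norm. So any family with bounded $[\varphi]$ is precompact both in $L^1(0,\infty)$ and for locally uniform convergence.

\begin{lem}\label{LY}
There is $\vartheta_0<1$ such that $[\T\varphi]\le\vartheta_0[\varphi]+C\|\varphi\|_1$. The operator $\T$ fixes at most one continuous probability density, and such a density is positive on $(0,\infty)$.
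\end{lem}

\begin{proof}
Differentiating $\T\varphi$ and changing variables, we get
\[
[\T\varphi]^\ell\le2^{\ell-1}\int_0^\infty\Big|\varphi'-\varphi\frac{F''}{F'}\Big|^\ell G_\ell\,\omega\,dz .
\]
By (\ref{ell}) and Minkowski's inequality, only the term with $\varphi F''/F'$ needs attention. We have $F''/F'=1/(z(z-1))$. The function $G_\ell|F''/F'|^\ell$ is of order $z^{\ell-3/2-2\beta}$ at $0$, up to a logarithm, of order $|z-1|^{2\beta+2-3\ell}$ at $1$, and $O(z^{-2\ell})$ at infinity. It is therefore integrable. By (\ref{sup}), the complement of a large compact interval of $(0,\infty)$ contributes an arbitrarily small multiple of $[\varphi]$. On that interval, $\sup|\varphi|$ is at most an arbitrarily small multiple of $[\varphi]$ plus $C\|\varphi\|_1$. This proves the inequality.

Let $\varphi\ge0$ be a nonzero continuous fixed point. The images of $(0,\infty)$ under the inverse branches of $F^n$ cover $(0,\infty)$ up to a finite set, and their lengths in the metric $dz/\omega$ tend to zero. One of them lies in $\{\varphi>0\}$, so $\varphi=\T^n\varphi>0$ everywhere. If two continuous invariant probability densities were different, the positive and negative parts of their difference would be nonzero continuous fixed points. They cannot both be positive everywhere.
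\end{proof}

\begin{lem}\label{hole}
If $b>1$, the $F_b$-orbit of almost every $u>0$ reaches $(-\infty,0)$.
\end{lem}

\begin{proof}
The transfer operator of the killed map is $\T_b\varphi=(\T\varphi)(\cdot+b-1)$ on $(0,\infty)$. Since $\omega$ increases, $[\T_b\varphi]\le[\T\varphi]$. Let $\varphi\ge0$ be smooth with compact support. By Lemma \ref{LY}, a subsequence of the Ces\`aro averages of $\T_b^n\varphi$ converges to a continuous fixed point $\bar\varphi$. Its mass is the integral of $\varphi$ over the points that stay in $(0,\infty)$ forever.

Because $\bar\varphi$ loses no mass, it vanishes on the open interval $\{F_b<0\}\ni1$, and hence on all preimages of this interval. These preimages are dense. Indeed, an open interval avoiding them would be mapped monotonically by all iterates of $F_b$, and the lengths of its images in the metric $dz/\omega$ would grow without bound. Thus $\bar\varphi=0$. Only countably many orbits hit $0$.
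\end{proof}

\subsection{Small noise near the crisis}

Let $b=1+ts$ with $t$ bounded, and let $\cL$ be the action of $K_0$ on densities on $\R$. Since $u_{n+1}=F(z_n)-ts-s_1\xi_n+s_2\eta_n$, we have
\[
\cL\varphi=\E\,(\T\varphi_\xi)(\cdot+\varsigma),\qquad \varphi_\xi=\varphi(\cdot-s_1\xi),\qquad \varsigma=ts+s_1\xi-s_2\eta .
\]
Let $[\varphi]_s$ be the $L^\ell(\R)$ norm of $\varphi'$ with the weight $\omega_s(u)=(|u|+Rs)^{1/2+\beta}e^{\beta|u|}$. The proof of Theorem \ref{thmB} requires the following version of Lemma \ref{LY}.

\begin{lem}\label{LYs}
If $R$ is large, there are $\vartheta_1<1$ and $C$ such that $[\cL\varphi]_s\le\vartheta_1[\varphi]_s+C\|\varphi\|_1$ for all small $s$.
\end{lem}

\begin{proof}
We have $\omega\le\omega_s$ on $(0,\infty)$, $\omega_s\le(1+1/R)\omega$ on $[R^2s,\infty)$, and
\begin{equation}\label{shift}
\omega_s(u+\varsigma)\le\big(1+|\varsigma|/(Rs)\big)e^{\beta|\varsigma|}\omega_s(u).
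\end{equation}
Let $\chi(w)=\chi_0(w/(R^2s))$, where $\chi_0$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Split $\T\varphi_\xi$ into $(1-\chi)\T\varphi_\xi$ and $\chi\T\varphi_\xi$. By (\ref{ell}), $e_0:=(\frac32+\beta)/\ell-\frac32>0$.

On the support of $\chi'$, (\ref{sup}) gives $|\T\varphi_\xi|\le Cs^{-1/2}[\varphi_\xi]$. Therefore
\[
[(1-\chi)\T\varphi_\xi]_s\le(1+1/R)[\T\varphi_\xi]+C_Rs^{e_0}[\varphi_\xi].
\]
Apply Lemma \ref{LY}, use (\ref{shift}) for both shifts, and take expectations. The first part contributes at most $(\vartheta_0+C/R+o(1))[\varphi]_s+C\|\varphi\|_1$ to $[\cL\varphi]_s$.

The second part of $\cL\varphi$ is $\int\varphi(u)k(u,\cdot)\,du$, where $k(u,u')$ is the transition density weighted by $\chi(F(z))$. This weight confines $z$ to an interval $\Delta\ni1$ of length $O(\sqrt s)$. We claim that
\begin{equation}\label{kbound}
[k(u,\cdot)]_s\le C_R\,s^{e_0-1/2}e^{-\mathrm{dist}(u,\Delta)/s}.
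\end{equation}
Let $n_\sigma$ be the $N(0,\sigma^2)$ density. If $s_1\ge s_2$, condition on $\eta$. The density is then $z\chi(F(z))n_{s_1}(z-u)$ with $z=\exp(u-u'-b+s_2\eta)$. Its derivative in $u'$ is at most $C_Rs^{-2}e^{-3|z-u|/s}1_\Delta(z)$, and on its support $|u'|\le C_Rs+|z-u|+s|\eta|$. Integration gives (\ref{kbound}). If $s_2>s_1$, condition on $\xi$. The density is then $\chi(F(z))n_{s_2}(u'-F(z)+ts+s_1\xi)$. Its seminorm is at most $C_Rs^{e_0-1/2}e^{2|\xi|}$, and it vanishes unless $|\xi|\ge\mathrm{dist}(u,\Delta)/s$. This again gives (\ref{kbound}).

By (\ref{sup}) and (\ref{kbound}), the second part contributes at most $C_Rs^{e_0}([\varphi]_s+\|\varphi\|_1)$. It remains to take $R$ large and then $s$ small.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thmB})]
Equation (\ref{chain}) implies
\begin{equation}\label{zrec}
z_{n+1}=F(z_n)-s(t+\zeta),\qquad \zeta=\frac{s_1(\xi_n-\xi_{n+1})-s_2\eta_n}{s},
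\end{equation}
and $\zeta$ is standard normal. Start from a smooth probability density $\varphi_0$ supported in $[\frac32,\frac52]$. Put $\varrho_n=\|\cL\varphi_n\|_1$ and $\varphi_{n+1}=\cL\varphi_n/\varrho_n$. By (\ref{zrec}),
\begin{equation}\label{loss}
\varrho_n(1-\varrho_{n+1})=\E\int_{\{z>0:\,F(z)\le s(t+\zeta)\}}\varphi_n(z-s_1\xi_n)\,dz .
\end{equation}
The event $\max\{|\xi_n|,|\zeta|\}>s^{-1/4}$ contributes $O(e^{-c/\sqrt s})$. Off this event, the domain of integration is empty or is a small interval around $1$, and its length is $(2+o(1))\sqrt{2s(t+\zeta)_+}$. By (\ref{sup}), the expression (\ref{loss}) is at most $C(1+[\varphi_n]_s)\sqrt s$.

Fix $\vartheta_2\in(\vartheta_1,1)$ and a large $C_1$. For small $s$, the inequalities $[\varphi_n]_s\le C_1$ and $\varrho_n\ge\vartheta_2$ hold at $n=0$. They pass from $n$ to $n+1$ by Lemma \ref{LYs} and (\ref{loss}). Let $n\to\infty$. By Lemma \ref{qsd} and lower semicontinuity, the density $\varphi$ of $\pi$ satisfies $[\varphi]_s\le C_1$, and $p\le C\sqrt s$. Also $\pi((-\infty,0])\le2p$, because such states are killed with probability at least $1/2$.

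Consequently, along any sequence of parameters with $s\to0$, a subsequence of the densities $\varphi$ converges in $L^1$, and locally uniformly on $(0,\infty)$, to a continuous probability density $\rho$. Testing $\cL\varphi=(1-p)\varphi$ against bounded continuous functions gives $\T\rho=\rho$. By Lemma \ref{LY}, $\rho$ is positive and does not depend on the sequence. Finally, (\ref{loss}) applied to $\varphi$ itself yields
\[
(1-p)p=2\rho(1)\sqrt{2s}\,\big(\E(t+\zeta)_+^{1/2}+o(1)\big). \qedhere
\]
\end{proof}

\begin{rem}
The logarithm cannot in general be linearized, even when tonic spiking is stable. Let $s_1=0$, $0<b<\log2$ and $s_2\to0$. Then $p\to0$, because $F_b$ maps a compact interval into its interior. By (\ref{zrec}), $(1-p)p\le\exp\{-(1-b)^2/(2s_2^2)\}$. The stationary Gaussian law of the map linearized at $u=e^{-b}$ predicts the same expression with $2e^{-b}-1<(1-b)^2$ in the exponent. It therefore overestimates $p$ by an exponentially large factor.
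\end{rem}

\section{The Poincar\'e map}

In this section we follow one turn of (\ref{sde}) from $X=(u,v)\in\Sigma$ to $X'=(u',v')$. Conditioning on $N\ge n$ with $n\to\infty$ can amplify events of very small probability. For this reason we need estimates on all of $\Sigma$, as well as exponential moments. Throughout, $\eps$ is sufficiently small. In Sections 4.1 and 4.2 the constants do not depend on $\delta$.

\subsection{Preliminary estimates}

By (\ref{noise}), $\sigma_1=O(\kappa)$ and $\eps\sigma_2=O(\kappa/\sqrt L)$. In $B$, It\^o's formula and (\ref{fen}), (\ref{fen2}) give
\begin{align}
da&=\Lambda a\,dt+O(\kappa^2)\,dt+dn^a,\qquad dr=-\Gamma r\,dt+O(\kappa^2)\,dt+dn^r,\label{ito1}\\
du&=\lambda\,dt+O\big(L(|Y|+\eps+|ar|)\big)\,dt+dM,\label{ito2}
\end{align}
where $n^a,n^r,M$ are martingales. Before $\Sigma'$ is reached, we let $M$ be the martingale part of $-y/\kappa$. Over the whole turn, $M$ equals $-(\eps\sigma_2/\kappa)\int q_2\,dw^2$ up to a martingale of quadratic variation $O(\eps^2L)$. In particular $\langle M\rangle\le C$. Denote its final value by $\bar M$.

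Let $\Xi$ be the sum of $1+\sup|M|$ and of $\kappa^{-1}$ times the largest oscillation of $n^a$, $n^r$ and the martingale parts of $x,y$ over time intervals of length at most one. A turn lasts $O(L)$, so the exponential martingale inequality gives
\begin{equation}\label{Xi}
\P(\Xi>t)\le CLe^{-ct^2},\qquad \E e^{k\Xi}\le C_kL .
\end{equation}
An event of probability $O(e^{-cL^4})$ will be called \emph{negligible}. An example is $\{\Xi>L^2\}$.

For the passage through $B$ we count time from $\Sigma'$. Let $\tau$ be the exit time, capped at $2L/\lambda$, and put
\[
I_t=\int_0^t\Lambda\,dt',\qquad Z_t=\frac{e^{-I_t}a_t}{m_0\kappa},\qquad J=I_\tau-\lambda\tau .
\]
Let $J_0$ be the integral of $\Lambda(\gamma(t))-\lambda$ over $t\notin[0,t_\gamma]$ at $\eps=0$, and let $A_1=\partial_\alpha\hat A(0)$. The constant in (\ref{scale}) is
\begin{equation}\label{b0}
b_0=\lambda A_1+J_0-\log(d/m_0).
\end{equation}

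\begin{lem}\label{basic}
On a successful turn,
\begin{equation}\label{crude}
|u'-u|\le CL^2+\Xi,\qquad 4|v'|\le\tfrac14\|X\|+C\,\Xi .
\end{equation}
If $\Xi\le L^2$, then $\Sigma'$ is reached in time, and
\begin{equation}\label{Zt}
Z_t=z+O\big((\eps+\kappa\|X\|)\|X\|+\Xi\big),\qquad 0\le t\le\tau .
\end{equation}
In this case $B$ can be left only through $a=\pm d$, and it is left in time if $|Z_\tau|\ge\kappa^{1/4}$. If it is left through $a=d$, then $J=O(1+\kappa\|X\|\tau)$ and
\begin{equation}\label{master}
u'=u-\log Z_\tau-b+\bar M+J_0-J+O\big(L^{-1}+L\kappa\|X\|(1+\tau)\big).
\end{equation}
Without noise, the same holds with $\Xi=\bar M=0$.
\end{lem}

\begin{proof}
We first check that $\hat A(0)=A$. At $\eps=\alpha=0$ the function $h+Har$ vanishes on the two local branches of the loop. By (\ref{fen}), $g+\frac{d}{dt}\Phi(\gamma)=0$ there. Hence
\[
\hat A(0)=\int_0^{t_\gamma}g\,dt+\Phi(\gamma(t_\gamma))-\Phi(\gamma(0))=\int_\R g\,dt=A .
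\]

Suppose $\kappa\Xi\le\delta$. By Gronwall's inequality and transversality, the path up to $\Sigma'$ and its hitting time differ by $O(\kappa\Xi)$ from their deterministic counterparts. Expanding (\ref{glob}), we obtain (\ref{Zt}) at $t=0$. The value of $u$ on $\Sigma'$ is
\begin{equation}\label{uin}
u_{\rm in}=u-\lambda A/\alpha-\lambda A_1+M+O\big(L^{-1}+\eps\|X\|+\eps\Xi\big).
\end{equation}
Apply variation of constants to (\ref{ito1}) and integrate by parts on unit time intervals. For $t\le t'\le\tau$ this gives
\begin{equation}\label{path}
|Z_{t'}-Z_t|\le C\,\Xi e^{-I_t},\qquad |r_t|\le de^{-\nu I_t}+C\kappa\Xi,\qquad |a_t|\le de^{I_t-I_\tau}+C\kappa\Xi .
\end{equation}
In particular (\ref{Zt}) holds for all $t\le\tau$. On an exit through $a=d$,
\begin{equation}\label{Itau}
I_\tau=L-\log Z_\tau+\log(d/m_0).
\end{equation}
Thus $|v'|\le C\kappa^{\nu-1}Z_\tau^\nu+C\Xi\le C\delta^{\nu-1}\|X\|+C\Xi$, which is the second bound in (\ref{crude}) when $\delta$ is small. If $\kappa\Xi>\delta$, that bound follows from $X'\in\Sigma$. The first bound holds in all cases, because the drift of $y/\kappa$ and of $Y/\kappa$ is $O(L)$, and $(Y-y)/\kappa=O(L)$.

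Now let $\Xi\le L^2$. Then $|Y_t|\le\kappa(\|X\|+CL^2)<d$ and $|r_t|<2d$. If $\tau=2L/\lambda$, then $I_\tau\ge4L/3$, which forces $|Z_\tau|\le C\kappa^{1/3}$. The bound on $J$ follows from (\ref{fen2}) and (\ref{path}). Finally, (\ref{path}) gives $\int_0^\tau|ar|\,dt\le C(e^{-I_\tau}+\kappa L^3)\le C\kappa(\|X\|+L^3)$. Integrating (\ref{ito2}) and inserting (\ref{uin}), (\ref{Itau}) and (\ref{b0}), we arrive at (\ref{master}).
\end{proof}

\subsection{The first return map away from the loop}

Put $L_*=\exp(\log^2L)$. This quantity exceeds every power of $L$, and is $O(\kappa^{-c})$ for every $c>0$.

\begin{lem}\label{far}
Let $\|X\|\ge L_*$. On a successful turn,
\begin{equation}\label{farb}
\|X'\|\le\|X\|-\tfrac13\log\|X\|+C\,\Xi .
\end{equation}
If $X\in\cC$ and $\Xi\le\log L$, the turn is successful and
\begin{equation}\label{cone}
u/2\le u'\le u-1,\qquad 2|v'|\le u' .
\end{equation}
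\end{lem}

\begin{proof}
Since $\log\|X\|\le CL$, (\ref{farb}) follows from (\ref{crude}) if $\Xi>L^2$. It also follows from (\ref{crude}) if $|u|\le2|v|$, for then $|u|\le\|X\|/2$. So let $\Xi\le L^2$ and $|u|\ge2|v|$. Then $|u|\ge\|X\|/2$, and (\ref{Zt}) shows that $Z_t/u\in[\frac14,2]$.

If $u<0$, the turn fails. If $u>0$, the trajectory leaves through $a=d$, and $1+\tau\le C\log(1/(\kappa u))$ by (\ref{Itau}). The function $\sqrt u/\log u$ increases for large $u$, and $u\le2\delta/\kappa$. Therefore
\[
L\kappa\|X\|(1+\tau)\le CL\sqrt{\kappa u}\le C\sqrt\delta\,\log u .
\]
Now (\ref{master}) gives $u'=u-(1+O(\sqrt\delta))\log u+O(1+\Xi)$. Together with the bound on $v'$ this proves (\ref{farb}) and (\ref{cone}). For $X\in\cC$ the exit point lies in $\Sigma$, since there $|r|\le C\delta^\nu+o(1)$ and $|Y|\le\delta/2+o(1)$.
\end{proof}

\subsection{The first return map near the loop}

Let $s_\pm=s_1D_\pm/D$, so that $s_+^2+s_-^2=s_1^2$.

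\begin{lem}\label{near}
Let $(s_1,s_2)\ne0$, and let $\theta>0$ be sufficiently small. There are numbers $\hat s=\hat s(\eps)\ge c/\sqrt L$ with $\hat s\to s_+$ such that the following holds uniformly for $\|X\|\le L_*$. There exist independent standard normal RVs $\xi,\eta,\xi'$ and an event $\cG$ with $\P(\cG^c)\le\exp(-L^{1/20})$. On $\cG$ the turn is successful if $Z:=z+\hat s\xi>0$, and it ends through $a=-d$ otherwise. On $\cG\cap\{Z>0\}$,
\begin{equation}\label{nearmap}
u'=u-\log Z-b+s_2\eta+O(L^{-1/5}),\qquad v'=s_-\xi'+O(L^{-1/5}).
\end{equation}
Furthermore,
\begin{equation}\label{bad}
\E\big[e^{\theta\|X'\|};\ \mbox{success},\ \cG^c\big]\le L^{-1}e^{\theta\|X\|}.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1. The adjoint solution.} Linearize the system $\dot x=f$, $\dot y=0$ along $(\gamma,0)$. For $t\ge t_\gamma$ the covector $m_0^{-1}\exp(-\int_{t_\gamma}^t\Lambda)\,da$ solves the adjoint equation. Extend it to a solution $\Psi(t)$ on $\R$. It annihilates the vector field, and on $\Sigma$ it restricts to $da_1/m_0$. By (\ref{fen}),
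\begin{equation}\label{adj}
\Psi(t)=-dY+\frac{m_1}{m_0}\exp\Big(-\int_t^0\Gamma\Big)dr,\qquad t\le0 .
\end{equation}
The $x$-part of $\Psi$ is bounded. Its $y$-component $\psi_3$ goes from $-1$ at $-\infty$ to $0$ at $+\infty$, and $-\dot\psi_3$ is the $x$-part applied to $f_y$. Hence $\Psi=(\psi,\psi_3)$, with $\psi$ as in (SP) and $\psi_3(t)=\int_t^\infty\psi\cdot f_y$.

\emph{Step 2. The side of the exit.} Let $T=\iota L$ with a small constant $\iota>0$, and count time from the start of the turn. If $\Xi\le L^2$, Gronwall's inequality keeps both the perturbed and the unperturbed solutions within $\kappa^{3/4}$ of $(\gamma(t),0)$ on $[0,T]$. Their difference solves the linearized equation with the forcing $(\sigma_1q_1(\gamma,0)dw^1,\eps\sigma_2q_2(\gamma,0)dw^2)$, up to a drift $O(\kappa^{3/2})$ and a martingale with diffusion coefficient $O(\kappa^{7/4})$.

Pair this difference with $\Psi$. Off a negligible event, the result at time $T$ is $\kappa\hat s\xi+O(L\kappa^{3/2})$, where $\hat s$ and the standard normal RV $\xi$ are defined by
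\[
\hat s\,\xi=\frac1\kappa\int_0^T\big(\sigma_1\psi\cdot q_1(\gamma,0)\,dw^1+\eps\sigma_2\psi_3\,q_2(\gamma,0)\,dw^2\big).
\]
By our choice of $d$, $\hat s\ge c(\sigma_1+\eps\sigma_2)/\kappa\ge c/\sqrt L$, and $\hat s\to s_+$. Along the unperturbed solution $Z_t$ is constant and equals $z+O(\kappa^{1/2})$. At time $T$ the values of $I$ on the two solutions and on $\gamma$ differ by $O(L\kappa^{3/4})$. After time $T$ we use the first bound in (\ref{path}). It follows that, for some $c_0\in(0,\frac18)$,
\begin{equation}\label{ZZ}
Z_\tau=Z+O(\kappa^{2c_0})\quad\mbox{off a negligible event.}
\end{equation}

Suppose also that the exit is through $a=d$. The exit point is within $\kappa^{9/10}$ of $(\gamma(0),0)$. Gronwall's inequality, applied backward along the path, keeps the last $T$ units of the trajectory within $\kappa^{3/4}$ of the outgoing branch of the loop. The first $T$ units follow $\gamma$ as well. In between, $\Lambda-\lambda=O(\kappa^c)$ by (\ref{path}). So $J=J_0+O(\kappa^c)$, and (\ref{master}) becomes
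\begin{equation}\label{master2}
u'=u-\log Z_\tau-b+\bar M+O(L^{-1}).
\end{equation}
We exclude from $\cG$ the negligible events above and the event $|Z|<\exp(-L^{1/3})$, whose probability is at most $C\sqrt L\exp(-L^{1/3})$. By Lemma \ref{basic}, the sign of $Z$ then determines the exit. When $Z>0$ we have $\log Z_\tau=\log Z+O(\kappa^{c_0})$, and the turn lasts $L/\lambda+O(L^{1/3})$.

\emph{Step 3. The slow noise.} Let $T_1=L/\lambda-\sqrt L$ and $\eta_0=-\mathrm{sgn}(q_2(0,0))\,w^2_{T_1}/\sqrt{T_1}$. The difference $\bar M-s_2\eta_0$ is the terminal value of a martingale. On the successful turns just described, (\ref{path}) gives $\int|q_2-q_2(0,0)|^2dt\le C$, so its quadratic variation is $O(L^{-1/2})$. Hence it is $O(L^{-1/5})$ outside a further event of probability $O(\exp(-cL^{1/10}))$, which we exclude from $\cG$.

The pair $(\xi,\eta_0)$ is Gaussian. Its correlation is $O(L^{-1/2})$, because $\psi_3$ is integrable on $(0,\infty)$. Let $\eta$ be the normalized component of $\eta_0$ orthogonal to $\xi$. After excluding $|\xi|+|\eta_0|>L^{1/4}$, we obtain the first formula in (\ref{nearmap}).

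\emph{Step 4. The stable coordinate.} On the same turns, the trajectory at time $T_1$ has $r=O(\kappa L^2)$ and lies within $\kappa^{9/10}$ of $(\gamma(-T_2),0)$. Here $T_2\in[\frac12\sqrt L,2\sqrt L]$ is determined by the value of $a$ at time $T_1$; if that value gives no such $T_2$, we put $T_2=\sqrt L$. From then on the trajectory follows $\gamma$ within $\kappa^{3/4}$, and it reaches $\Sigma$ after time $T_2+O(\kappa^{3/4})$.

Apply variation of constants to the equation for $r$ from time $T_1$, and replace the coefficients by their values on $\gamma$. The exponential factors involved are at most $e^{C\sqrt L}$. By (\ref{adj}), off a negligible event,
\[
v'=\frac1\kappa\int_{-T_2}^0\big(\sigma_1\psi\cdot q_1\,d\tilde w^1+\eps\sigma_2(\psi_3+1)q_2\,d\tilde w^2\big)+O(e^{-c\sqrt L}),
\]
where $\tilde w^i$ is $w^i$ after time $T_1$, shifted to start at time $-T_2$. Given the history up to $T_1$, the two terms are centered Gaussian, with variances $s_-^2+O(e^{-c\sqrt L})$ and $O(1/L)$. Normalize the first to get $\xi'$; if it vanishes, take a unit increment of $\tilde w^1$ instead. Then $\xi'$ is independent of $(\xi,\eta)$. Excluding one more event of probability $O(\exp(-cL^{1/10}))$, we get the second formula in (\ref{nearmap}). This completes the definition of $\cG$.

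\emph{Step 5. The exceptional event.} By the Cauchy--Schwarz inequality and the bound on $\P(\cG^c)$, (\ref{bad}) follows from
\begin{equation}\label{mom}
\E\big[e^{2\theta(\|X'\|-\|X\|)};\ \mbox{success}\big]\le L_*^C .
\end{equation}
By (\ref{crude}), $\|X'\|-\|X\|\le|u'-u|+C\Xi$, and negligible events contribute $o(1)$ to (\ref{mom}). Off these events we use (\ref{ZZ}) and (\ref{master2}).

If $|Z|\ge\kappa^{c_0}$, then $|u'-u|\le|\log Z|+C\Xi$. This case contributes at most $L_*^C$, by (\ref{Xi}) and the bound $\E|Z|^{\pm4\theta}\le CL_*$. The event $|Z|<\kappa^{c_0}$ has probability at most $C\sqrt L\kappa^{c_0}$. On it, (\ref{Itau}) and $\tau\le2L/\lambda$ give $|u'-u|\le C(L+\Xi)$. Its contribution is at most $L^C\kappa^{c_0/2-C\theta}$, which tends to zero if $\theta$ is small.
\end{proof}

\subsection{The exit problem}

Let $K_\eps$ be the sub-Markov kernel of $X_n\mapsto X_{n+1}$. Fix $\theta<1/10$ as in Lemma \ref{near}, and put
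\[
W(X)=e^{\theta\|X\|}\big(1+(|z|+\hat s)^{-2\theta}\big).
\]
Let $\Pi_R=\{\|X\|\le R\}$ if $s_1>0$, and $\Pi_R=\{\|X\|\le R,\ z\ge1/R\}$ if $s_1=0$. Let $\Pi=[\frac32,\frac52]\times[-\frac12,\frac12]$.

\begin{lem}\label{lyap}
For every $\vartheta>0$ there is $R$ such that $K_\eps W\le\vartheta W$ on $\Sigma\setminus\Pi_R$ for all small $\eps$. For every $R$ and all small $\eps$, we have $K_\eps W\le C_R$ and $K_\eps(\cdot,\Pi)\ge c_R>0$ on $\Pi_R$.
\end{lem}

\begin{proof}
The second factor in $W$ is at most $CL^\theta$. For $\|X\|\ge L_*$, (\ref{farb}) and (\ref{Xi}) give
$K_\eps W\le CL^{1+\theta}L_*^{-\theta/3}W=o(1)W$.

Let $\|X\|\le L_*$. We claim that $\E[(|z'|+\hat s)^{-4\theta};\cG,Z>0]\le C$, where $z'=u'+v'$. If $s_1>0$, this holds because $\hat s$ is bounded below. If $s_1=0$, then $s_2>0$, and conditioning on $\xi$ in (\ref{nearmap}) shows that
\[
\P(|z'|\le t,\ \cG,\ Z>0)\le C(t+L^{-1/5})\le Ct^{2/5},\qquad \hat s\le t\le1 .
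\]
This suffices because $4\theta<2/5$. The Cauchy--Schwarz inequality, (\ref{nearmap}), (\ref{bad}) and (\ref{V}) now give
\[
K_\eps W(X)\le CV(u,z,\hat s)+o(1)W(X).
\]

The ratio $V/W$ tends to zero as $\|X\|\to\infty$, uniformly in $\eps$. For $|u|\le2|v|$ this holds because $|u|\le\|X\|/2$. For $u\ge2|v|$ it is due to the factor $(|z|+\hat s)^{-\theta}$, and for $u\le-2|v|$ to the factor $\P(Z>0)^{1/4}$. If $s_1=0$ we must also consider bounded $X$ with $z<1/R$. In this case $\hat s\to0$. For $|z|<1/R$ we have $V/W\le C(1/R+\hat s)^\theta$, and for $z\le-1/R$ we have $\P(Z>0)\to0$. This proves both bounds on $K_\eps W$.

The lower bound on $K_\eps(\cdot,\Pi)$ follows from (\ref{nearmap}). Indeed, on $\Pi_R$ the limiting law of $u'$ has a positive density, continuous in $(X,u')$, and $\xi'$ is independent of $(\xi,\eta)$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thmA})]
Put $w_n=\E[W(X_n);N\ge n]<\infty$ and $l_n=\P(X_n\in\Pi,N\ge n)$. Since $\Pi\subset\Pi_3$, Lemma \ref{lyap} gives $l_{n+1}\ge c_3l_n$. Apply the same lemma with $\vartheta=c_3/2$. Then
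\[
w_{n+1}\le\frac{c_3}2w_n+C_R\,\P(X_n\in\Pi_R,N\ge n)\le\frac{c_3}2w_n+\frac{C_R}{c_R}\,l_{n+1}.
\]
As soon as $l_n>0$, it follows that
\begin{equation}\label{ratio}
\frac{w_{n+1}}{l_{n+1}}\le\frac12\,\frac{w_n}{l_n}+\frac{C_R}{c_R}.
\end{equation}

From any point of $\cC$, (\ref{cone}) holds with positive probability. For $\|X\|\ge L_*$ this is Lemma \ref{far}. Otherwise it follows from (\ref{nearmap}) on the event $|\xi|,|\eta|,|\xi'|\le1$, provided that $R_0$ is large. So the chain reaches $\Pi_{2R_0}$ with positive probability, and $l_n>0$ for some $n$.

Let $\nu_n^\eps$ be the law of $X_n$ given $N\ge n$. Since $W\ge1$, (\ref{ratio}) yields a constant $C_*$, independent of $\eps$ and $X_1$, such that
\begin{equation}\label{tight}
\nu_n^\eps(W)\le C_*,\qquad \nu_n^\eps(\Pi)\ge1/C_*,\qquad n\ge n_0(\eps,X_1).
\end{equation}
If $\|X_1\|$ is bounded, then so is $w_2/l_2$, and $n_0$ can be chosen independent of $\eps$ and $X_1$.

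Take any $\eps_j\to0$, any initial points in $\cC$, and any $n_j$ with $n_j-n_0\to\infty$. It suffices to show that $\P(N=n_j\mid N\ge n_j)\to p$ along a subsequence. By (\ref{tight}) and a diagonal argument, we may assume that $\nu^{\eps_j}_{n_j+k}$ converges weakly to a law $\nu_k$ for each $k\in\mathbb Z$. If $s_1=0$, the second factor in $W$ ensures that $\nu_k\{z=0\}=0$.

Let $K$ be the kernel obtained from (\ref{nearmap}) by dropping the errors and putting $\hat s=s_+$. For bounded continuous $\phi$, Lemma \ref{near} shows that $K_\eps\phi\to K\phi$ uniformly on compact sets, and that the limit is continuous. When $s_1=0$, both statements hold away from the line $z=0$. Hence $\nu_kK=\varrho_k\nu_{k+1}$, where $\varrho_k$ is the limit of the conditional probabilities of success at step $n_j+k$. By (\ref{tight}), $\varrho_k>0$.

Under $K$, the coordinate $v'$ is $N(0,s_-^2)$ and is independent of $u'$ and of survival. Therefore $\nu_k=\pi_k\otimes N(0,s_-^2)$ for all $k$. Since $s_+^2+s_-^2=s_1^2$, we obtain
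\[
\pi_kK_0=\varrho_k\pi_{k+1},\qquad k\in\mathbb Z .
\]
By (\ref{tight}) and Fatou's lemma, all the $\pi_k$ satisfy the hypotheses of Lemma \ref{qsd} with the same constant. The law $\pi_0$ arises from $\pi_{-k}$ by $k$ conditioned steps, for every $k\geq 1$. Thus $\pi_0=\pi$ and $\varrho_0=1-p$.

Finally, by tightness and Lemma \ref{near}, the conditional probability of any failure other than an exit through $a=-d$ tends to zero.
\end{proof}

\section{The unperturbed system}

We shall use the following case of the theorem of Wang and Young \cite[Section 1]{WY08}; for condition (i) see also \cite{WY06}. Let $\cI$ be a compact interval, and let $(u,v)\mapsto(\mathcal F_b(u,v),0)$ be a $C^3$ family of maps of $\cI\times[-v_0,v_0]$ into its interior. Suppose that $\mathcal F_b(\cdot,0)$ has one critical point, and that at $b=b_*$:
\begin{enumerate}
\item[(i)] $\mathcal F_b(\cdot,0)$ has negative Schwarzian derivative, all its periodic orbits are repelling, and the critical point is nondegenerate and lands on a fixed point;
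\item[(ii)] the corresponding iterate of the critical point crosses this fixed point with nonzero speed as $b$ varies;
\item[(iii)] $\partial_v\mathcal F_b\ne0$ at the critical point.
\end{enumerate}
Then every family of embeddings that is sufficiently $C^3$-close to this family has an SRB measure for a positive measure set of $b$.

\begin{proof}[Proof (Theorem \ref{thmC})]
\emph{Convergence.} Without noise, $Z_t\equiv Z_0=z+O(\kappa^{1/2})$ for $\|X\|\le L_*$. The argument leading to (\ref{master2}) shows that, for $z\ge c$,
\begin{equation}\label{detmap}
u'=u-\log z-b+O(L^{-1}),\qquad v'=o(1).
\end{equation}
For $z\le-c$ the exit is through $a=-d$. Thus (\ref{C3}) holds in $C^0$, and it suffices to bound $P_{\eps,b}$ in $C^4$ on compact sets.

By (\ref{scale}), all $b$-derivatives of $L$, $\log\alpha$ and $1/\alpha$ of positive order are bounded. By (\ref{glob}) and Hadamard's lemma, $Z_0$ and $u_{\rm in}+L$ are bounded in $C^4$. In $B$ we use $I$ as the independent variable, so that $a=m_0\kappa Z_0e^I$. Put $\tilde r=e^{\mu I/\lambda}r$ and $\tilde u=u-u_{\rm in}-I$. Then
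\[
\frac{d\tilde r}{dI}=\Big(\frac\mu\lambda-\frac\Gamma\Lambda\Big)\tilde r,\qquad
\frac{d\tilde u}{dI}=\frac\lambda\Lambda-1-\frac{\lambda}{\alpha\Lambda}\,(h+\alpha+Har).
\]
Here $Y=Y_*-\kappa(u_{\rm in}+I+\tilde u)$ is $O(\eps)$ together with its derivatives. By (\ref{fen2}), for bounded $(\tilde r,\tilde u)$, the right-hand sides and their derivatives of order at most four, in all variables and parameters, are
\[
O\big(\kappa e^I+e^{-\mu I/\lambda}+\eps L\big).
\]
The integral of this expression over $0\le I\le I_\tau=L+O(1)$ is bounded. The solution $(\tilde r,\tilde u)$ is bounded, by (\ref{path}) and the bound on $Y$ in the proof of Lemma \ref{basic}. Gronwall's inequality for the variational equations then bounds it in $C^4$. Finally,
\[
u'=u_{\rm in}+I_\tau+\tilde u(I_\tau),\qquad v'=\frac{m_1}{m_0\kappa}e^{-\mu I_\tau/\lambda}\tilde r(I_\tau),
\]
and the required bound follows from (\ref{Itau}) and $\mu>\lambda$.

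\emph{Part (a).} By Lemma \ref{far} and (\ref{detmap}), an orbit from $\cC$ obeys (\ref{cone}) until it arrives at a point with $R_0/2\le u<R_0$ and $v=o(1)$. The map $F_b$ is convex, with minimum $1-b>0$. So for a large $R_1\ge R_0$ it sends $\cI=[(1-b)/2,R_1]$ into its interior. By (\ref{C3}), a thin rectangle $\cI\times[-v_0,v_0]$ is mapped into itself, and $N=\infty$.

An orbit of period two of $F_b$ must have the form $\{e^{-b-t},e^{-b+t}\}$ with $t>0$ and $e^b=2t^{-1}\sinh t>2$. Let $b<\log2$. By Coppel's theorem \cite{Co}, every orbit of a continuous map of a compact interval without points of period two converges to a fixed point. The only fixed point is $e^{-b}$, and its multiplier is $1-e^b\in(-1,1)$. By compactness, a single iterate of $F_b$ takes $\cI$ into any given neighborhood of $e^{-b}$. Near $(e^{-b},0)$ the limiting map is a contraction in a suitable norm. Both properties persist for small $\eps$.

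At $b=\log2$ the multiplier crosses $-1$ with nonzero speed, and the Schwarzian derivative of $F_b$ at $u=\frac12$ equals $-8$. The second multiplier of the limiting map is $0$. This is a nondegenerate supercritical period doubling, and it persists under $C^3$ perturbations.

\emph{Part (b).} For $b\in[0.94,0.95]$, $F_b$ maps $\cI=[0.04,2.4]$ into $[0.05,2.32]$. In the coordinate $w=e^{-u}$ its Schwarzian derivative is
\[
\frac{u-5/2}{w^2(u-1)^2}<0,\qquad u\in\cI\setminus\{1\}.
\]
Let $u_1=1-b$ be the critical value, and put $u_2=F_b(u_1)$ and $Q(b)=F_b(u_2)-e^{-b}$. Direct evaluation gives $Q(0.94)<-0.05$ and $Q(0.95)>0.01$. Since $u_2>1.9$,
\[
Q'(b)=\Big(1-\frac1{u_2}\Big)\Big(\frac1{1-b}-2\Big)-1+e^{-b}>0 .
\]
So at some $b_*\in(0.94,0.95)$ the critical point lands on the repelling fixed point $e^{-b}$, and (ii) holds.

All periodic orbits lie in the invariant interval $[u_1,u_2]$. By Singer's theorem \cite{Si}, a nonrepelling one would attract the critical point or an endpoint of this interval. These three points land on the repelling fixed point, so (i) holds. Condition (iii) holds because $\partial_v(u-\log(u+v))=-1$ at $(1,0)$. The maps $P_{\eps,b}$ are embeddings, being Poincar\'e maps of a flow. The claim now follows from (\ref{C3}) and the theorem of Wang and Young, applied in the coordinates $(w,v)$.

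\emph{Part (c).} By Lemma \ref{hole}, the $F_b$-orbit of almost every $u>0$ consists of finitely many positive numbers followed by a negative one. By (\ref{detmap}), for small $\eps$ the orbit of $(u,0)$ follows it and then leaves through $a=-d$.
\end{proof}

\end{document}
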